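\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\that}{\hat{\theta}}
\newcommand{\ttil}{\tilde{\theta}}
\newcommand{\tchk}{\check{\theta}}
\newcommand{\ul}{\underline{\lambda}}

\title{\Large\bf Convolution Bounds in $d$-Step-Ahead Adaptive Control\\
of Minimum Phase Plants: A Short Lyapunov Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear time-invariant, discrete-time, minimum phase plant with
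known delay and known sign of the high frequency gain, whose parameters lie
in a known compact set. Miller and Shahab showed that the $d$-step-ahead
adaptive controller based on the ideal Projection Algorithm, with estimates
confined to a suitable compact convex set, provides exponential stability, a
convolution bound on the exogenous inputs and, in the absence of noise, a
bound on the energy of the tracking error. We give a short, self-contained
proof of their theorem, with the same hypotheses, decay rates and uniformity;
one time index in the published statement has to be corrected. The idea is to
multiply a norm of the regressor by an exponential of the squared parameter
errors. The product obeys a first-order linear inequality at every time step,
and iterating that inequality gives the convolution bound.
\end{abstract}

\section{Introduction}

A parameter adaptive controller estimates an unknown plant on line and applies
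the control law which would be correct if the estimate were exact. Global
stability proofs for such schemes date from about 1980, e.g.\ \cite{grc},
\cite{morse}, \cite{nl}. Their conclusions are asymptotic, and the controllers
can behave badly under disturbances and unmodelled dynamics \cite{rohrs}. Among
the remedies found later, confining the estimates to a convex set is one of
the simplest, e.g.\ \cite{ydstie}, \cite{wenhill}.

More recently, Miller and Shahab discovered that much more is true if the
ideal Projection Algorithm is used, with no constant added to its denominator:
the closed-loop signals satisfy the same kind of convolution bound as those of
a stable linear system. This was proven for first-order plants in \cite{scl},
for pole placement in \cite{pp}, and for $d$-step-ahead control in \cite{ms};
extensions appear in \cite{vig}, \cite{mrac}, \cite{tac} and \cite{setpoint}.
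Such bounds matter because robustness can be deduced from them \cite{robust}.

The proof in \cite{ms} is long. Three closed-loop models are built, the last
of them on an enlarged state. The time axis is cut into intervals on which the
noise is, or is not, small relative to the regressor. A lemma of Kreisselmeier
\cite{kreiss} on time-varying systems is applied inside the long intervals of
the first kind; short intervals and the ends of long ones are treated
separately; and the resulting bounds are glued together. The same plan is
followed in \cite{mrac} and, by the account given there, in \cite{vig}. The
partition and Kreisselmeier's lemma are still the tools used in the recent
paper \cite{setpoint}.

The objective here is to prove the main theorem of \cite{ms} without this
machinery. With $\phi$ the regressor, $\ttil$ the parameter error,
$\|\cdot\|_*$ a suitable norm and $K$ a suitable constant, we show that
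\[
W(t)=\|\phi(t)\|_*\,\exp\Big(K\sum_{j=1}^{d}\|\ttil(t+j)\|^2\Big)
\]
satisfies {\bf a single scalar inequality, valid at every step}:
\[
W(t)\le\lambda W(t-1)+\mbox{constant}\times
(\mbox{size of the exogenous inputs near time } t).
\]
The exponential weight is bounded, so $W$ is equivalent to $\|\phi\|$ and the
convolution bound follows. No enlarged state, time-varying transition matrix,
partition into intervals or gluing is required, and no result from the
adaptive control literature is invoked.

Several ingredients are borrowed. The estimator calculation is a variant of
the standard one \cite{gs}, \cite{ms}. Comparing the noise with the regressor,
pairing a stable model based on the true parameters with a crude growth bound,
and removing future inputs by causality all come from \cite{pp}, \cite{ms} and
\cite{mrac}; the tracking bound is obtained essentially as in \cite{ms}.
Finally, $\ln W$ is a relative of the logarithmic Lyapunov functions of
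Johansson \cite{joh} and of Akhtar and Bernstein \cite{ab}, who add a term of
the form $\ln(1+x^TPx)$ to a quadratic in the parameter error in order to
prove Lyapunov stability. Our contribution is the observation that a version
which is homogeneous of degree one in the regressor copes with noise of any
size, one step at a time.

We end this section with notation. The integers and the reals are denoted by
$\Z$ and $\R$, and the bounded real sequences by $\ell_\infty$. We write
$\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. For a
compact convex set $\cS$ we put $\|\cS\|:=\max_{x\in\cS}\|x\|$ and let
$\pi_{\cS}(x)$ be the point of $\cS$ nearest to $x$. Recall that
\begin{equation}
\|\pi_{\cS}(x)-\theta\|\le\|x-\theta\|\quad\mbox{for every }\theta\in\cS .
\label{proj}
\end{equation}

\section{The Setup}

The plant and the controller are those of \cite{ms}. With $n,m\ge0$ and
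$d\ge1$ known, the plant is
\begin{equation}
\sum_{i=0}^n a_i\,y(t-i)=\sum_{i=0}^m b_i\,u(t-d-i)+w(t),
\qquad a_0=1,\quad b_0\neq0,
\label{plant}
\end{equation}
where the output $y$, the input $u$ and the noise $w$ are scalar. Put
$A(z^{-1}):=\sum_{i=0}^n a_iz^{-i}$ and $B(z^{-1}):=\sum_{i=0}^m b_iz^{-i}$.
The vector $\theta^*_{ab}:=[a_1\ \cdots\ a_n\ \ b_0\ \cdots\ b_m]^T$ belongs
to a known set $\cS_{ab}$.

\begin{assumption}
The set $\cS_{ab}$ is compact, $b_0$ has the same sign throughout $\cS_{ab}$,
and for every element of $\cS_{ab}$ the roots of $z^mB(z^{-1})$ have modulus
less than one.
\end{assumption}

Let $\ul$ be the largest modulus of these roots over $\cS_{ab}$, with
$\ul:=0$ if $m=0$. By compactness and continuity of the roots, $\ul<1$.

Long division provides $F(z^{-1})=\sum_{i=0}^{d-1}f_iz^{-i}$, with $f_0=1$,
and $G(z^{-1})=\sum_{i=0}^{n-1}\alpha_iz^{-i}$ such that
\begin{equation}
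FA+z^{-d}G=1 .
\label{bezout}
\end{equation}
Write $FB=\sum_{i=0}^{m+d-1}\beta_iz^{-i}$ and
$\bar w(t):=\sum_{i=0}^{d-1}f_i\,w(t+d-i)$, and define
\begin{align*}
\phi(t)&:=[\,y(t)\ \cdots\ y(t-n+1)\ \ u(t)\ \cdots\ u(t-m-d+1)\,]^T,\\
\theta^*&:=[\,\alpha_0\ \cdots\ \alpha_{n-1}\ \ \beta_0\ \cdots\
\beta_{m+d-1}\,]^T .
\end{align*}
Applying $F$ to (\ref{plant}) gives the predictor form
\begin{equation}
y(t+d)=\phi(t)^T\theta^*+\bar w(t).
\label{pred}
\end{equation}
The $f_i$ and $\theta^*$ are continuous in $\theta^*_{ab}$; let $\bar f$ bound
all of the $|f_i|$ on $\cS_{ab}$. Fix a compact convex set
$\cS\subset\R^{n+m+d}$ which contains every admissible $\theta^*$ and on which
the $(n+1)$th coordinate does not vanish. Since $\beta_0=b_0$, the convex hull
of the admissible $\theta^*$ is one such set.

\subsection{Initialization}

The controller starts at time $t_0$, from the initial condition
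\[
x_0:=[\,y(t_0-1)\ \cdots\ y(t_0-n-d+1)\ \ u(t_0-1)\ \cdots\
u(t_0-m-2d+1)\,]^T .
\]
This determines $\phi(t_0-d),\dots,\phi(t_0-1)$, and
$\|\phi(t_0-1)\|\le\|x_0\|$. We use (\ref{plant}) and (\ref{pred}) only for
$t\ge t_0$, so $x_0$ may be arbitrary.

\subsection{Parameter Estimation}

Fix $\delta\in(0,\infty]$ and $\that(t_0-1)=\theta_0\in\cS$. For $t\ge t_0$
the prediction error is $e(t):=y(t)-\phi(t-d)^T\that(t-1)$, and the estimator
is
\begin{equation}
\begin{aligned}
\tchk(t)&:=\begin{cases}
\that(t-1)+\dfrac{\phi(t-d)}{\|\phi(t-d)\|^2}\,e(t)
&\mbox{if }|e(t)|<(2\|\cS\|+\delta)\|\phi(t-d)\|,\\[2mm]
\that(t-1)&\mbox{otherwise,}
\end{cases}\\
\that(t)&:=\pi_{\cS}(\tchk(t)).
\end{aligned}
\label{est}
\end{equation}
Here $\infty\times0:=0$, so there is never an update when $\phi(t-d)=0$.

\subsection{A Property of the Estimation Algorithm}

Let $\ttil(t):=\that(t)-\theta^*$ and $V(t):=\|\ttil(t)\|^2$. Let
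$\psi(t):=\phi(t)/\|\phi(t)\|$, with $\psi(t):=0$ if $\phi(t)=0$. For
$t\ge t_0-1$ define
\[
q(t):=|\psi(t)^T\ttil(t)|,\qquad E(t):=2d\sum_{j=1}^{d}V(t+j).
\]
Thus $q$ measures the parameter error in the direction of the regressor. Since
$\theta^*$ and all of the estimates lie in $\cS$, whatever the noise we have
\begin{equation}
0\le q(t)\le2\|\cS\|,\qquad 0\le E(t)\le 8d^2\|\cS\|^2 .
\label{apriori}
\end{equation}
When the noise is relatively small, a large value of $q$ forces $E$ to
decrease.

\begin{prop}
Apply the estimator (\ref{est}) to the plant (\ref{plant}). Let
$\xi\in[0,\delta)$ and $t\ge t_0+d-1$, and suppose that
\begin{equation}
|\bar w(s)|\le\xi\|\phi(s)\|,\qquad s=t-d+1,\dots,t .
\label{small}
\end{equation}
Then
\begin{equation}
q(t)^2\le E(t-1)-E(t)+4d^2\xi^2 .
\label{drop}
\end{equation}
\end{prop}

\begin{proof}
For each $s$ in (\ref{small}) put $p_s:=\psi(s)^T\ttil(s+d-1)$ and write
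$\bar w(s)=\omega_s\|\phi(s)\|$ with $|\omega_s|\le\xi$, taking $\omega_s=0$
if $\phi(s)=0$. By (\ref{pred}), $e(s+d)=(\omega_s-p_s)\|\phi(s)\|$. Since
$|\omega_s-p_s|<2\|\cS\|+\delta$, the update at time $s+d$ takes place unless
$\phi(s)=0$. In either event
\[
\tchk(s+d)=\that(s+d-1)+(\omega_s-p_s)\psi(s),
\]
and so $\|\tchk(s+d)-\theta^*\|^2=V(s+d-1)-p_s^2+\omega_s^2$. Using
(\ref{proj}) twice, we obtain
\[
V(s+d)\le V(s+d-1)-p_s^2+\xi^2,\qquad
\|\that(s+d)-\that(s+d-1)\|\le|p_s|+\xi .
\]
In what follows, sums run over $s=t-d+1,\dots,t$. The first inequality gives
$\sum p_s^2\le V(t)-V(t+d)+d\xi^2$, and the second gives
\[
q(t)\le|p_t|+\|\that(t+d-1)-\that(t)\|\le\sum(|p_s|+\xi).
\]
By the Cauchy--Schwarz inequality, applied to these $2d$ terms,
\[
q(t)^2\le2d\Big(\sum p_s^2+d\xi^2\Big)\le2d\,[V(t)-V(t+d)]+4d^2\xi^2 ,
\]
which is (\ref{drop}).
\end{proof}

\subsection{The Control Law}

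The reference signal $y^*$ is available $d$ steps in advance, and $u(t)$ is
defined by
\begin{equation}
\that(t)^T\phi(t)=y^*(t+d),\qquad t\ge t_0 .
\label{ctrl}
\end{equation}
The coefficient of $u(t)$ is non-zero because $\that(t)\in\cS$. We denote the
tracking error by $\eps(t):=y^*(t)-y(t)$, and the size of the inputs which
enter the loop at time $t$ by
\[
r(t):=|y^*(t+d)|+|w(t)|,\qquad t\ge t_0 .
\]

\section{Preliminary Analysis}

Only one fact about the closed loop is needed: in a suitable norm, the
regressor contracts (up to the inputs) whenever $q(t)$ is small.

\begin{prop}
Suppose that Assumption 1 holds and let $\sigma\in(\ul,1)$. There exist a
constant $c_1$ and, for each $\theta^*_{ab}\in\cS_{ab}$, a norm $\|\cdot\|_*$
with $\|x\|\le\|x\|_*\le c_1\|x\|$, such that every solution of (\ref{plant}),
(\ref{est}) and (\ref{ctrl}) satisfies
\begin{equation}
\|\phi(t)\|_*\le(\sigma+c_1q(t))\,\|\phi(t-1)\|_*+c_1r(t),\qquad t\ge t_0 .
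\label{onestep}
\end{equation}
\end{prop}

\begin{proof}
{\bf Step 1: A closed-loop identity.}
Let $g$ and $h$ be the first and the $(n+1)$th standard basis vectors (if
$n=0$, put $g:=0$). Then
\[
\phi(t)=M\phi(t-1)+g\,w(t)+h\,u(t),
\]
where the row of $M$ corresponding to $y(t)$ is read off from (\ref{plant}),
the row corresponding to $u(t)$ is zero, and the other rows are shifts. For
$\theta\in\cS$ put $P_\theta:=I-h\theta^T/(\theta^Th)$, so that $P_\theta h=0$
and $\theta^TP_\theta=0$. Multiplying by $P_\theta$ eliminates the term
$h\,u(t)$ and leaves
\begin{equation}
\phi(t)=P_\theta M\phi(t-1)+P_\theta g\,w(t)
+\frac{\theta^T\phi(t)}{\theta^Th}\,h,\qquad\theta\in\cS .
\label{ident}
\end{equation}
By compactness, a single constant $\gamma_1\ge1$ bounds $\|P_\theta M\|$,
$\|P_\theta g\|$ and $1/|\theta^Th|$ for all $\theta\in\cS$ and
$\theta^*_{ab}\in\cS_{ab}$.

\medskip\noindent
{\bf Step 2: The norm.}
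Let $A_*:=P_{\theta^*}M$; this is the closed-loop matrix of the non-adaptive
$d$-step-ahead controller. We check the classical fact that its non-zero
eigenvalues are zeros of $B$. Suppose that $A_*v=zv$ with $z\ne0$ and $v\ne0$.
Since $A_*$ and $M$ differ only in row $n+1$, the shift rows give
\[
v=[\,Y\ \cdots\ z^{-n+1}Y\ \ U\ \cdots\ z^{-m-d+1}U\,]^T
\]
for some complex numbers $Y$ and $U$ (with $Y:=0$ if $n=0$). From
$\theta^{*T}A_*=0$ we get $\theta^{*T}v=0$, that is, $GY+FBU=0$, with the
polynomials evaluated at $z^{-1}$. If $n=0$, then $F=1$ and this reads $BU=0$.
If $n\ge1$, the first row gives $AY=z^{-d}BU$, so (\ref{bezout}) yields
$Y=z^{-d}(FBU+GY)=0$, and again $BU=0$. As $v\ne0$ and $Y=0$, we have $U\neq0$.
Hence $B(z^{-1})=0$, and $|z|\le\ul$.

It follows that $(zI-A_*)^{-1}$ is continuous in $(z,\theta^*_{ab})$ on the
compact set $\{|z|=\sigma\}\times\cS_{ab}$; let $\gamma_2\ge1$ bound its norm
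there. Cauchy's formula
$A_*^k=\frac1{2\pi i}\oint_{|z|=\sigma}z^k(zI-A_*)^{-1}dz$ gives
$\|A_*^k\|\le\gamma_2\sigma^k$ for $k\ge0$. Therefore the norm
$\|x\|_*:=\sup_{k\ge0}\sigma^{-k}\|A_*^kx\|$ satisfies
\[
\|x\|\le\|x\|_*\le\gamma_2\|x\|,\qquad\|A_*x\|_*\le\sigma\|x\|_* .
\]

\noindent
{\bf Step 3: Two choices of $\theta$.}
By (\ref{ctrl}), setting $\theta=\that(t)$ in (\ref{ident}) gives
\[
\|\phi(t)\|\le\gamma_1\big(\|\phi(t-1)\|_*+r(t)\big).
\]
Also by (\ref{ctrl}), $|\theta^{*T}\phi(t)|\le|y^*(t+d)|+q(t)\|\phi(t)\|$, so
setting $\theta=\theta^*$ gives
\[
\|\phi(t)\|_*\le\sigma\|\phi(t-1)\|_*
+\gamma_1\gamma_2\big(r(t)+q(t)\|\phi(t)\|\big).
\]
Substitute the first inequality into the second. Since $q(t)\le2\|\cS\|$, we
obtain (\ref{onestep}) with $c_1:=\gamma_1^2\gamma_2(1+2\|\cS\|)$.
\end{proof}

Iterating (\ref{onestep}) at most $d$ times and using $q\le2\|\cS\|$, we see
that with $c_2:=c_1(1+2c_1\|\cS\|)^d$,
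\begin{equation}
\|\phi(t)\|_*\le c_2\Big(\|\phi(s)\|+\sum_{j=s+1}^{t}r(j)\Big),
\qquad t_0-1\le s\le t\le s+d .
\label{crude}
\end{equation}

\section{The Main Result}

\begin{theorem}[Miller and Shahab {\cite[Theorem 1]{ms}}]
Suppose that Assumption 1 holds, and let $\delta\in(0,\infty]$ and
$\lambda\in(\ul,1)$. There is a constant $c>0$ with the following property.
For all $t_0\in\Z$, $\theta^*_{ab}\in\cS_{ab}$, $y^*,w\in\ell_\infty$,
$\theta_0\in\cS$ and $x_0$, the closed-loop system (\ref{plant}), (\ref{est}),
(\ref{ctrl}) satisfies
\begin{equation}
\|\phi(k)\|\le c\lambda^{k-t_0}\|x_0\|
+\sum_{j=t_0}^{k}c\lambda^{k-j}\big(|y^*(j+d)|+|w(j)|\big),\qquad k\ge t_0 .
\label{conv}
\end{equation}
If in addition $w=0$, then
\begin{equation}
\sum_{k=t_0+2d-1}^{\infty}\eps(k)^2
\le c\Big(\|x_0\|^2+\sup_{j\ge t_0}|y^*(j)|^2\Big).
\label{track}
\end{equation}
\end{theorem}

\begin{remark}
In \cite{ms} the bound (\ref{conv}) is printed with $y^*(j)$ in place of
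$y^*(j+d)$, and in that form it is false. Indeed, let $x_0=0$ and $w=0$, and
let $y^*$ be a unit pulse at time $t_0+d$. Then (\ref{ctrl}) forces
$\phi(t_0)\ne0$, whereas the printed right-hand side vanishes at $k=t_0$. The
indexing in (\ref{conv}) agrees with the later statement
\cite[Theorem 1 and Remark 1]{mrac}. The printed right-hand side does bound
$|y(k)|$: since $y(k)$ does not depend on $y^*(j)$ for $j>k$, we may set these
values to zero in (\ref{conv}) and shift the index.
\end{remark}

\begin{remark}
The proof rests on a simple alternative. If the noise is small relative to
$\phi$, then any failure of $\phi$ to contract is paid for by a decrease in
$E$. If it is not, then the estimate may deteriorate, but $\phi$ itself is
bounded by a multiple of the inputs, and so is $W$.
\end{remark}

\begin{proof}[Proof of Theorem 1]
{\bf Step 1: The Lyapunov function.}
Fix $\sigma$ and $\mu$ with $\ul<\sigma<\mu<\lambda$, and take $c_1$, $c_2$
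and $\|\cdot\|_*$ from Section III. Put
$\kappa:=c_1^2/(4\mu(\mu-\sigma))$. For every real $q$ we have
$c_1q\le(\mu-\sigma)+\mu\kappa q^2$, and hence
\begin{equation}
\sigma+c_1q\le\mu(1+\kappa q^2)\le\mu\exp(\kappa q^2).
\label{amgm}
\end{equation}
Choose $\xi\in(0,\delta)$ so small that $\mu\exp(4d^2\kappa\xi^2)\le\lambda$,
and put
\[
\Gamma:=\exp(8d^2\kappa\|\cS\|^2),\qquad c_3:=\Gamma c_2(1+\bar f/\xi).
\]
None of these constants depends on $t_0$, $\theta^*_{ab}$, $y^*$, $w$,
$\theta_0$ or $x_0$. Define
\[
W(t):=\exp(\kappa E(t))\,\|\phi(t)\|_* .
\]
By (\ref{apriori}), $\|\phi(t)\|\le W(t)\le\Gamma\|\phi(t)\|_*$.

\medskip\noindent
{\bf Step 2: The scalar inequality.}
We treat the initial condition as one more input, by setting
$r(t_0-1):=\|x_0\|$ and $r(j):=0$ for $j<t_0-1$. With
$R(t):=\sum_{j=t-d}^{t+d}r(j)$, we claim that
\begin{equation}
W(t_0)\le c_3R(t_0),\qquad W(t)\le\lambda W(t-1)+c_3R(t),\quad t>t_0 .
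\label{key}
\end{equation}
For $t_0\le t<t_0+d$, the bound (\ref{crude}) with $s=t_0-1$ already gives
$W(t)\le c_3R(t)$. So let $t\ge t_0+d$.

\smallskip\noindent
{\bf Case 1:} (\ref{small}) holds. By (\ref{onestep}), (\ref{amgm}) and
Proposition 1,
\begin{align*}
W(t)&\le\mu\exp\big(\kappa[E(t)+q(t)^2]\big)\|\phi(t-1)\|_*+\Gamma c_1r(t)\\
&\le\mu\exp\big(\kappa[E(t-1)+4d^2\xi^2]\big)\|\phi(t-1)\|_*+\Gamma c_1r(t)\\
&\le\lambda W(t-1)+c_3R(t).
\end{align*}

\noindent
{\bf Case 2:} (\ref{small}) fails. Then for some $s\in\{t-d+1,\dots,t\}$,
\[
\xi\|\phi(s)\|<|\bar w(s)|\le\bar f\sum_{j=s+1}^{s+d}|w(j)|\le\bar fR(t),
\]
and (\ref{crude}) gives $W(t)\le\Gamma c_2(\bar f/\xi+1)R(t)=c_3R(t)$. This
proves (\ref{key}).

\medskip\noindent
{\bf Step 3: The convolution bound.}
Each $r(j)$ appears in at most $2d+1$ of the sums $R(t)$, and for these $t$ we
have $\lambda^{k-t}\le\lambda^{-d}\lambda^{k-j}$. So, with
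$c_4:=(2d+1)\lambda^{-d}c_3$, iterating (\ref{key}) yields
\[
\|\phi(k)\|\le W(k)\le c_3\sum_{t=t_0}^k\lambda^{k-t}R(t)
\le c_4\sum_{j=t_0-1}^{k+d}\lambda^{k-j}r(j),\qquad k\ge t_0 .
\]
This holds for all inputs, with the same $c_4$. For a fixed $k$, replacing
$w(j)$ and $y^*(j+d)$ by zero for all $j>k$ leaves $\phi(k)$ unchanged and
removes the terms with $j>k$. The term with $j=t_0-1$ is at most
$c_4\lambda^{k-t_0}\|x_0\|$. Hence (\ref{conv}) holds for any $c\ge c_4$.

\medskip\noindent
{\bf Step 4: The tracking bound.}
Let $w=0$. By (\ref{pred}) and (\ref{ctrl}), $|\eps(t+d)|=q(t)\|\phi(t)\|$ for
$t\ge t_0$. Proposition 1 applies with $\xi=0$ at every $t\ge t_0+d-1$, so
summing (\ref{drop}) and using (\ref{apriori}) gives
$\sum_{t\ge t_0+d-1}q(t)^2\le8d^2\|\cS\|^2$. Together with Step 3, this shows
that
\[
\sum_{k=t_0+2d-1}^\infty\eps(k)^2
\le8d^2\|\cS\|^2\sup_{t\ge t_0}\|\phi(t)\|^2
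\le\frac{16d^2\|\cS\|^2c_4^2}{(1-\lambda)^2}
\Big(\|x_0\|^2+\sup_{j\ge t_0}|y^*(j)|^2\Big).
\]
Taking $c$ to be the larger of $c_4$ and the constant on the right, we obtain
both (\ref{conv}) and (\ref{track}).
\end{proof}

\section{Summary and Conclusions}

Under the assumptions of \cite{ms}, we have re-proven the convolution bound
(with the reference signal correctly indexed) and the noise-free tracking
bound for the $d$-step-ahead adaptive controller, for every threshold
$\delta\in(0,\infty]$ and every decay rate $\lambda\in(\ul,1)$. The argument
uses one inequality for the estimator and one for the regressor, and an
exponential weight combines them into the scalar recursion (\ref{key}).

No attempt has been made to optimize the constant $c$. It would be of interest
to know whether a weight of the same kind also shortens the proofs for pole
placement and for controllers with several estimators; these cases are not
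treated here.

\end{document}
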